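# LIMITING EIGENVALUE DISTRIBUTION OF NON-HERMITIAN KERNEL MATRICES OF COMPLEX OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An inner product kernel matrix built from complex observations is Hermitian only when the kernel function commutes with complex conjugation. This paper removes that restriction. For Gaussian observations and any non-polynomial kernel of at most exponential growth, continuous or not, the empirical distribution of the complex eigenvalues is shown to converge to a deterministic law. The result holds when the number of observations grows as an arbitrary power of their dimension. The limit is given by an explicit variational formula, which contains the circular law, the elliptic law, and the cubic and quartic laws of Hermitian kernel matrices. The main step is a polynomial lower bound on the smallest singular value. It rests on a new anti-concentration inequality for quadratic forms in non-linear functions of a Gaussian vector, where the functions may far outnumber the coordinates of the vector.

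**Index Terms—** Kernel matrices, complex observations, non-Hermitian random matrices, Brown measure, anti-concentration.

## 1. INTRODUCTION

Kernel methods summarize $n$ observations of dimension $p$ by a matrix of non-linear pairwise comparisons, and much of their behavior is governed by the spectrum of that matrix. For real data with $n\asymp p$, El Karoui [1] showed that a smooth function of $\mathbf x_i^T\mathbf x_j/p$ acts essentially linearly. Cheng and Singer [2] considered functions of $\mathbf x_i^T\mathbf x_j/\sqrt p$ and obtained a limiting law described by a cubic equation. Fan and Montanari [3] identified it as the free convolution of a Marchenko–Pastur law and a semicircle law. The result was extended to $n\asymp p^\ell$ in [4, 5].

Mestre, Pereira and Gregoratti [6] found that complex observations lead to a quartic equation instead. They assumed that $k(z^*)=k(z)^*$, which makes the matrix Hermitian. This assumption sets aside a second difference between the two fields: the complex inner product is not symmetric. Even a real valued kernel will therefore generally describe a directed network, with eigenvalues spread over the plane. In fact, a real valued kernel whose two linear coefficients in [6] are distinct never gives a Hermitian matrix.

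Hermitian methods do not determine these eigenvalues. One must also control the smallest singular values of $\mathbf K-z\mathbf I$, which are invisible to moments and to low rank or small norm approximations [7]. The proofs of the circular law [8] and of the elliptic law [9] do so through the independence of entries or of pairs of entries. For quadratic polynomials in Ginibre matrices, [10] uses the polynomial dependence on Gaussian variables. Neither feature is available here. The $n^2$ entries are functions of $np$ variables, possibly with $p=n^{0.01}$, and may take only two values. Goetschy and Skipetrov [11] derived equations for non-Hermitian Euclidean random matrices, but under a heuristic Gaussian assumption. We are not aware of an earlier proof of a limiting law for non-Hermitian inner product kernel matrices with a general non-linear kernel.

We prove such a law in every polynomial regime. The obstruction is overcome by showing that a quadratic form in non-polynomial functions of nearly orthogonal projections behaves, after a few projections have been revealed, like a Gaussian polynomial of bounded degree.

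## 2. PROBLEM STATEMENT AND DEFINITIONS

We study the $n\times n$ matrix $\mathbf K$ with entries

$$K_{ij}=\frac1{\sqrt n}\,k\!\left(\frac{\mathbf x_i^H\mathbf x_j}{\sqrt p}\right)\delta_{i\ne j}, \tag{1}$$

where no symmetry is imposed on $k:\mathbb C\to\mathbb C$. Its empirical eigenvalue distribution is denoted by $\mu_n$.

A Borel function on $\mathbb C$ is *admissible* if it is bounded by $Ce^{C|z|}$ for some $C$. Functions that agree almost everywhere are identified. "Polynomial" means polynomial in $(z,z^*)$, and $\mathcal P_Q$ is the space of those of degree at most $Q$. Throughout, $\zeta\sim\mathcal{CN}(0,1)$, and "with high probability" means with probability tending to one.

### 2.1. Orthogonal polynomials

Let $h_{ab}$, $a,b\ge0$, be the orthonormal complex Hermite polynomials for the law of $\zeta$. They have real coefficients and leading term $z^a(z^*)^b/\sqrt{a!b!}$. Put $c_{ab}=\mathbb E[k(\zeta)h_{ab}(\zeta)^*]$. Given $\ell,\gamma>0$, define

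$$\omega=\sum_{a+b>\ell}|c_{ab}|^2,\qquad \tau=\sum_{a+b>\ell}c_{ab}^2 .$$

If $\ell$ is an integer, define also

$$w_a=\frac1{\gamma\,a!\,(\ell-a)!},\qquad \alpha_a=\frac{c_{a,\ell-a}}{\sqrt{w_a}},\qquad 0\le a\le\ell .$$

Otherwise, sums involving $w_a$ are empty.

### 2.2. The limiting operator

For $a+b\ge\ell$, let $\lambda_{ab}=\sqrt{\gamma\,a!b!}$ if $a+b=\ell$, and $\lambda_{ab}=0$ otherwise. Let $Y_{ab}$ be free, centered, self-adjoint variables with free cumulants $\lambda_{ab}^{s-2}$ of order $s\ge2$. These are standardized free Poisson variables when $a+b=\ell$ and standard semicircular variables otherwise. Set

$$X=\sum_{a+b\ge\ell}c_{ab}Y_{ab},\qquad X'=\sum_{a+b\ge\ell}c_{ab}Y_{ba}.$$

Both series converge in norm. Writing $\operatorname{tr}$ for the tracial state, the Brown measure of $X$ is the compactly supported probability measure $\mu$ with $\int\log|z-\lambda|\,d\mu(\lambda)=\operatorname{tr}\log|X-z|$.

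## 3. MAIN RESULT

We make the following assumptions.

**(As1)** The observations $\mathbf x_i$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_p)$ vectors.

**(As2)** $n,p\to\infty$ with $n/p^\ell\to\gamma$, for some real $\ell,\gamma>0$.

**(As3)** The kernel $k$ is admissible and is not a polynomial.

**Theorem 1.** *Under (As1)–(As3), $\mu_n$ converges weakly in probability to the Brown measure $\mu$ of $X$. This measure is determined by*

$$2\int\log|z-\lambda|\,d\mu(\lambda)=\inf_{s>0}\ \max_{g\in\mathbb C,\ |g|^2\le s}\Phi_z(g,s), \tag{2}$$

*where*

$$\begin{aligned}\Phi_z(g,s)={}&2\operatorname{Re}(zg)-2-\log s+\omega(s-|g|^2)-\operatorname{Re}(\tau g^2)\\&+\sum_a w_a\Big[\log\big(1-2\operatorname{Re}(\alpha_ag)+|\alpha_a|^2s\big)+2\operatorname{Re}(\alpha_ag)\Big].\end{aligned}$$

*If $|\tau|<\omega$, then $\mu$ has a density bounded by $\omega/(\pi(\omega^2-|\tau|^2))$.*

*Proof.* See Section D of the supplementary material. □

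Setting $D_a=1-2\operatorname{Re}(\alpha_ag)+|\alpha_a|^2s$, an interior critical point in (2) satisfies

$$\frac1s=\omega+\sum_a\frac{w_a|\alpha_a|^2}{D_a},\qquad z=\omega g^*+\tau g+\sum_aw_a\alpha_a\Big(\frac1{D_a}-1\Big).$$

These equations are of the type predicted in [11]. The difficulty lies in showing that the eigenvalues obey them, which requires the next result.

**Theorem 2.** *Under (As1)–(As3), for every fixed $z\ne0$, the smallest singular value of $\mathbf K-z\mathbf I$ exceeds $n^{-53}$ with high probability.*

*Proof.* See Section C. The exponent has not been optimized. □

Theorem 2 relies on the following inequality. For independent variables, bounds of this kind are due to Costello, Tao and Vu [12] and Meka, Nguyen and Vu [13]. Here a small subset of the variables may determine all the others.

**Theorem 3.** *Fix $\kappa\in(0,1/2]$, $D>0$ and admissible non-polynomial functions $\varphi,\chi$. Let $\mathbf y$ be a standard complex Gaussian vector of any dimension, and let $\zeta_i=\mathbf v_i^H\mathbf y$, $i\le m\le n$, where $|\mathbf v_i^H\mathbf v_j-\delta_{ij}|\le n^{-\kappa}$ for all $i,j$. Let $\mathbf G$ be an $m\times m$ matrix with entries bounded by $n^D$, such that $|G_{ij}+G_{ji}|\ge n^{-D}$ for at least $n^\kappa$ disjoint pairs $\{i,j\}$ with $i\ne j$. Then, uniformly in the $\mathbf v_i$ and $\mathbf G$,*

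$$\sup_{w\in\mathbb C}\mathbb P\Big(\Big|\sum_{i,j}G_{ij}\varphi(\zeta_i)\chi(\zeta_j)-w\Big|\le n^{-D-1}\Big)\to0 .$$

*Proof.* See Section A. □

### 3.1. Recovering the Hermitian results

For large $|z|$, the transform $m(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ equals $\operatorname{tr}(X-z)^{-1}$. Adding free cumulants gives

$$-\frac1m=z+\tau m+\sum_a\frac{w_a\alpha_a^2m}{1+\alpha_am}. \tag{3}$$

If $k(z^*)=k(z)^*$, all $c_{ab}$ are real and $\tau=\omega$. For $\ell=1$, multiplying $\mathbf K$ by $\sqrt\gamma$ turns (3) into the quartic equation of [6]. For a general integer $\ell$, the degree is at most $\ell+3$. If $k$ depends only on $\operatorname{Re}z$, the $\alpha_a$ coincide and (3) reduces to the cubic equation of [2, 4]. Without Hermitian symmetry, (3) gives only the moments $\int\lambda^jd\mu$, which do not determine $\mu$.

## 4. PARTICULARIZATION TO SOME KERNEL FUNCTIONS

### 4.1. Kernels without components of degree $\ell$

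Suppose that all $\alpha_a$ vanish, or that $\ell$ is not an integer. Then $X$ is an elliptic element. For $|\tau|<\omega$, the limit is uniform on the ellipse $\{\omega g^*+\tau g:|g|^2\le1/\omega\}$, as for matrices with independent pairs of entries [9].

### 4.2. Tilted sign function

Let $k(z)=\operatorname{sign}\operatorname{Re}(e^{\mathrm i\theta}z)$ with $0\le\theta\le\pi/2$. Then $\sqrt n\,\mathbf K$ is the signed adjacency matrix of a directed geometric graph, which is undirected for $\theta=0$ and a tournament for $\theta=\pi/2$. Only odd degrees occur, and

$$c_{10}=c_{01}^*=\frac{e^{\mathrm i\theta}}{\sqrt\pi},\qquad\sum|c_{ab}|^2=1,\qquad\sum c_{ab}^2=\mathbb E[k(\zeta)k(\zeta^*)]=1-\frac{4\theta}\pi .$$

For $\theta=\pi/4$, the off-diagonal entries are pairwise independent signs. The limit is uniform on the unit disc when $\ell<1$, and on the disc of radius $\sqrt{1-2/\pi}$ when $1<\ell<3$. At $\ell=1$ it is not rotation invariant, because $\int\lambda^3d\mu=\sum_aw_a\alpha_a^3=-\sqrt{2\gamma/\pi^3}$.

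### 4.3. Complex exponential

For real $t\neq0$, the kernel $k(z)=\exp(\mathrm it\sqrt2\operatorname{Re}z)$ gives a complex symmetric matrix built from real Gaussian data of dimension $2p$. For $\ell=1$, we have $\alpha_0=\alpha_1=\mathrm it\,e^{-t^2/2}\sqrt{\gamma/2}$ and

$$\omega=1-e^{-t^2}(1+t^2),\qquad\tau=e^{-2t^2}-e^{-t^2}(1-t^2).$$

## 5. CONCLUSIONS

Inner product kernel matrices of complex Gaussian data have an explicit limiting eigenvalue distribution in every polynomial regime, with no symmetry or smoothness required of the kernel. Hermite components of degree below $\ell$ do not affect the limit. Those of degree $\ell$ contribute free Poisson terms with complex coefficients, and the rest contribute an elliptic term. Polynomial kernels, almost sure convergence and the location of individual eigenvalues are not addressed here.

## SUPPLEMENTARY MATERIAL

## A. PROOF OF THEOREM 3

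A family $\zeta_i=\beta_i+\mathbf v_i^H\mathbf y$, $i\le m\le n$, is called *$\kappa$-incoherent* if all $|\beta_i|$ and $|\mathbf v_i^H\mathbf v_j-\delta_{ij}|$ are at most $\rho=n^{-\kappa}$. Let $\hat\zeta_i$ be the standardized version of $\zeta_i$. We regard $\mathbf y$ as a real Gaussian vector and let $P_i$ be the projection onto the real plane $\mathbb C\mathbf v_i$. For a function $F$ of $\mathbf y$, we write $\sigma(F)$ for its standard deviation, $F_q$ for its component in the $q$-th Wiener chaos, and $F_{>L}=\sum_{q>L}F_q$.

Fix a finite dimensional space $\mathcal V\ni1$ of admissible functions. Choose a basis made of polynomials and of functions $\varphi_1,\dots,\varphi_r$ that are linearly independent modulo polynomials. A *form* is a variable

$$F=\sum_{i<j}f_{ij}(\zeta_i,\zeta_j),\qquad f_{ij}\in\mathcal V\otimes\mathcal V,$$

where the family is $\kappa$-incoherent and the coefficients in this basis are bounded by $n^D$. Let $B_{ij}^{ab}$ be the coefficient of $\varphi_a\otimes\varphi_b$ in $f_{ij}$, and let $|B|^2=\sum|B_{ij}^{ab}|^2$. In Lemmas 1, 2 and 4, $\kappa$ and $D$ are arbitrary fixed positive numbers and $n$ is large.

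We use three elementary facts.

**(a)** For admissible $\varphi$, we have $\varphi(\zeta_i)-\varphi(\hat\zeta_i)\to0$ in every $L^q$, $q<\infty$, uniformly in $i$. To see this, approximate $\varphi$ by a continuous function of compact support.

**(b)** If $\xi(\zeta_i)$ is orthogonal to $\mathcal P_Q$ and $Z$ depends on at most three other $\zeta_j$, then

$$|\mathbb E[\xi Z]|\le(2\rho)^{Q+1}\|\xi\|_2\|Z\|_2 .$$

Indeed, conditional expectation on those $\zeta_j$ acts on the $q$-th chaos as $P^{\otimes q}$, for a projection $P$ with $\|PP_i\|\le2\rho$.

**(c)** If $Q\ge3/\kappa$ and $\xi_{ia},\xi'_{ia}$ are functions of $\zeta_i$ orthogonal to $\mathcal P_Q$, then for any array $B$,

$$\Big\|\sum_{i<j}\sum_{a,b}B_{ij}^{ab}\xi_{ia}\xi'_{jb}\Big\|_2\le C|B|\max\|\xi_{ia}\|_6\max\|\xi'_{jb}\|_6 .$$

This holds because two distinct pairs contain an index that occurs only once, so (b) applies to their cross terms.

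### A.1. Variance and high degree components

**Lemma 1.** *For each $D'$ there is $c>0$ such that every form satisfies $\sigma(F)\ge c|B|-n^{-D'}$.*

*Proof.* Fix a large $Q$. No non-trivial combination of the $\varphi_a$ lies in $\mathcal P_Q$. Hence there are polynomials $\psi_b\perp\mathcal P_Q$ with $\mathbb E[\varphi_a(\zeta)\psi_b(\zeta)]=\delta_{ab}$. Let

$$Z=\sum_{i<j}\sum_{a,b}(B_{ij}^{ab})^*\psi_a(\hat\zeta_i)\psi_b(\hat\zeta_j).$$

By (c), $\|Z\|_2\le C|B|$.

Expand $\mathbb E[(F-\mathbb EF)Z]$. Fact (b) bounds the terms containing $\mathbb EF$ and the terms with two different index pairs. It also bounds the terms with equal pairs in which $F$ contributes a polynomial basis element $\pi$, since $\pi\psi_a\perp\mathcal P_{Q-\deg\pi}$. For large $Q$, all these terms total at most $n^{-D'-1}|B|$. By (a), and by (b) with $Q=0$, the remaining terms total $(1+o(1))|B|^2$. The Cauchy–Schwarz inequality concludes the proof. □

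The next lemma compares the high degree part of $F$ with $\sigma(F)$ itself. This matters because large coefficients can cancel, so $F$ cannot be truncated term by term.

**Lemma 2.** *For any sequence of forms with $\sigma(F)\ge n^{-D}$,*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\|F_{>L}\|_2/\sigma(F)=0 .$$

*Proof.* Fix $Q\ge3/\kappa$ exceeding the degrees of the polynomial basis elements. Let $\xi_{ia}$ be $\varphi_a(\zeta_i)$ minus its projection onto $\mathcal P_Q$, and let $H=\sum B_{ij}^{ab}\xi_{ia}\xi_{jb}$. Lemma 1 gives $|B|\le C\sigma(F)$, so $\|H\|_2\le C\sigma(F)$ by (c).

Let $\varepsilon>0$. Polynomials are dense in Gaussian $L^6$, and the projection onto $\mathcal P_Q$ is bounded there. By (a), each $\xi_{ia}$ is therefore eventually within $\varepsilon$ in $L^6$ of a fixed polynomial in $\hat\zeta_i$ orthogonal to $\mathcal P_Q$. By (c), $\|H_{>L}\|_2\le C\varepsilon\sigma(F)$ for large $L$.

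Every term of $F-H$ has a polynomial factor of degree at most $Q$. Grouping the terms by the index of the other factor gives

$$F-H=\sum_iT_i,\qquad T_i=\sum_{|\nu|\le Q}\chi_{i\nu}(\zeta_i)\,e_{i\nu}.$$

Here the $e_{i\nu}$ are orthonormal Hermite polynomials in $(I-P_i)\mathbf y$. The $\chi_{i\nu}$ lie in the fixed finite dimensional space $\mathcal W=\operatorname{span}(\mathcal V\cdot\mathcal P_{2Q})$.

Decompose each slot of the tensor representing $(T_i)_q$ according to $P_i$ and $I-P_i$. Only the at most $(q+1)^Q$ patterns with at least $q-Q$ slots in $P_i$ occur. Thus, for $i\ne j$,

$$|\langle(T_i)_q,(T_j)_q\rangle|\le(q+1)^{2Q}(2\rho)^{q-2Q}\|(T_i)_q\|_2\|(T_j)_q\|_2 .$$

The prefactor is at most $1/(2n)$ for all $q>Q':=2Q+\lceil2/\kappa\rceil$. For these $q$, the quantities $\|(F-H)_q\|_2^2$ and $\sum_i\|(T_i)_q\|_2^2$ agree within a factor of two.

For large $L$, and then large $n$, every $\chi\in\mathcal W$ satisfies

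$$\operatorname{dist}(\chi,\mathcal P_{L-Q})\le\varepsilon\operatorname{dist}(\chi,\mathcal P_{Q'})$$

in $L^2$ of the law of $\zeta_i$. For the standard Gaussian law this follows from compactness of the unit sphere of $\mathcal W/(\mathcal W\cap\mathcal P_{Q'})$, and (a) transfers it to $\zeta_i$. Hence $\|(T_i)_{>L}\|_2\le\varepsilon\|(T_i)_{>Q'}\|_2$. Summing over $i$ gives $\|(F-H)_{>L}\|_2\le2\varepsilon\sigma(F-H)\le C\varepsilon\sigma(F)$. □

### A.2. Reduction to a polynomial of bounded degree

The Carbery–Wright inequality [14] states that a real polynomial $R$ of degree $d$ in Gaussian variables satisfies $\mathbb P(|R|\le t\|R\|_2)\le Cd\,t^{1/d}$. Lemma 2 alone does not let us apply it, because the degree grows as the truncation error shrinks. The next lemma keeps the degree fixed. The idea of factoring Gaussian polynomials into asymptotically Gaussian ones comes from De and Servedio [15] and Herry, Malicet and Poly [16].

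**Lemma 3.** *Let $F^{(n)}=\sum_{q\ge1}I_q(f_q^{(n)})$ be real chaos expansions with symmetric kernels and unit variance, such that $\lim_L\limsup_n\|F^{(n)}_{>L}\|_2=0$. Suppose that there is $d$ such that, for every $q$,*

$$\sup|\langle f_q^{(n)},g_0\otimes\dots\otimes g_d\rangle|\to0, \tag{4}$$

*where the supremum is over unit tensors of positive orders adding up to $q$. Then $\sup_w\mathbb P(|F^{(n)}-w|\le t_n)\to0$ whenever $t_n\to0$.*

*Proof.* It suffices to prove convergence along an arbitrary free ultrafilter. Bounded sequences of symmetric $q$-tensors, modulo null sequences, form a Hilbert space $\mathcal H_q$. Call $g\in\mathcal H_q$ *primitive* if it is orthogonal to all symmetrized products $h\odot h'$ of elements of positive order. By induction on $q$, products of primitives span a dense subspace of $\mathcal H_q$.

If a primitive is viewed as a matrix by splitting its slots into two non-empty groups, its operator norm tends to zero. So its contraction with any bounded tensor, along some but not all of its slots, tends to zero. This has three consequences.

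1. The multiple integrals of finitely many primitives are asymptotically jointly Gaussian. This is the theorem of Nualart–Peccati and Peccati–Tudor [17, 18]: vanishing non-trivial self-contractions and convergent covariances imply joint Gaussian convergence.
2. In the product formula for $I(g_1)\cdots I(g_s)$ with primitive $g_j$, a diagram survives only if each factor is either untouched or fully contracted with a single other factor. By induction on $s$, $I(g_1\odot\dots\odot g_s)$ equals a polynomial of degree at most $s$ in the $I(g_j)$, up to $o(1)$ in $L^2$.
3. Likewise, only complete pairings of factors survive in the inner product of two products of primitives. Products with different numbers of factors are thus orthogonal.

By (4), $f_q$ is orthogonal to all products of more than $d$ primitives. It therefore lies in the closed span of products of at most $d$ primitives. Given $\varepsilon\in(0,1/2)$, it follows that $F^{(n)}$ is within $\varepsilon$ in $L^2$ of a fixed polynomial of degree at most $d$ in finitely many asymptotically Gaussian multiple integrals.

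By hypercontractivity, moments converge, so the limiting Gaussian polynomial has standard deviation at least $1/2$. The Chebyshev and Carbery–Wright inequalities, applied at scale $\sqrt\varepsilon$, bound the limit of the supremum by $\varepsilon+C_d\varepsilon^{1/(2d)}$. Let $\varepsilon\to0$. □

Let $\mathbb E_i$ denote integration over $P_i\mathbf y$, and define the influence

$$J_i(F)=\sum_q2^{-q}\|F_q-\mathbb E_iF_q\|_2^2 .$$

**Lemma 4.** *Consider forms with $\sigma(F)\ge n^{-D}$ and $\max_iJ_i(F)\le\rho\,\sigma(F)^2$. If $t_n\to0$, then $\sup_w\mathbb P(|F-w|\le t_n\sigma(F))\to0$, uniformly over such forms.*

*Proof.* Take any sequence of such forms and normalize it so that $\sigma(F)=1$. We verify (4). Lemmas 2 and 3 then apply to whichever of $\operatorname{Re}F$ and $\operatorname{Im}F$ has the larger variance.

Let $P_{ij}$ project onto $\mathbb C\mathbf v_i+\mathbb C\mathbf v_j$. The $q$-th kernel of $F$ is $f_q=\sum_{i<j}f_q^{ij}$, where $f_q^{ij}$ lies in the range of $P_{ij}^{\otimes q}$ and has norm at most $Cn^{2D}$. Since $P_{ij}\le2(P_i+P_j)$, the influence bound gives

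$$\|(P_{ij}\otimes I)f_q\|\le C_q\rho^{1/2}. \tag{5}$$

Put $\delta=\rho^{1/4}$, and let $g$ be a unit tensor of order $s$. As long as some projection $P_{ij}^{\otimes s}$ of the current tensor has norm above $\delta$, subtract that projection. The squared norms of the subtracted pieces total at most one, so their norms total at most $1/\delta$. The remainder $g''$ satisfies $\|g''\|\le1$ and $\|P_{ij}^{\otimes s}g''\|\le\delta$ for all $i,j$.

Replace $g_0,\dots,g_d$ by their remainders, one at a time. By (5), each replacement changes the inner product in (4) by at most $C_q\rho^{1/2}/\delta\to0$. The final inner product is at most $Cn^{2D+2}\delta^{d+1}$. This tends to zero for a $d$ that depends only on $D$ and $\kappa$. □

### A.3. Revealing the influential variables

We now prove Theorem 3 by a decision tree argument, in the spirit of [13] and of the noisy influence regularity lemma [19]. Take $\mathcal V=\operatorname{span}(1,\varphi,\chi,\varphi\chi)$ and $F=\sum G_{ij}\varphi(\zeta_i)\chi(\zeta_j)$. Terms with fewer than two indices are absorbed by tensoring with $1$.

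Let $\mathbf a,\mathbf b\ne\mathbf 0$ be the coordinates of $\varphi,\chi$ modulo polynomials. Then

$$B_{ij}+B_{ij}^T=(G_{ij}+G_{ji})(\mathbf a\mathbf b^T+\mathbf b\mathbf a^T), \tag{6}$$

and the last matrix is non-zero.

Condition on $(\zeta_i)_{i\in S}$, where $|S|\le M:=\lfloor n^{\kappa/2}\rfloor$ and the revealed values have modulus at most $(\log n)^{2/3}$. The other variables acquire means of size at most $2Mn^{-\kappa}(\log n)^{2/3}$, and their covariances change by at most $2Mn^{-2\kappa}$. They are therefore $(\kappa/4)$-incoherent. The conditioned variable $F^S$ is a form in them, with coefficients bounded by $n^{D+3}$ and the same $B_{ij}$ for $i,j\notin S$. One of the $n^\kappa$ disjoint pairs avoids $S$, so (6) and Lemma 1 give

$$\sigma(F^S)\ge cn^{-D}. \tag{7}$$

Start from $S=\emptyset$, and let $\theta=n^{-\kappa/4}$. If some $i\notin S$ has $J_i(F^S)>\theta\sigma(F^S)^2$, with influences computed in the conditioned Gaussian space, reveal $\zeta_i$. Otherwise stop successfully. Abort if a revealed value exceeds $(\log n)^{2/3}$ in modulus, or once $M$ values have been revealed. By a union bound, the first kind of abort has probability $o(1)$.

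For the second kind, use the potential

$$\Psi(F)=\sum_q(1-2^{-q})\|F_q\|_2^2,\qquad\tfrac12\sigma(F)^2\le\Psi(F)\le\sigma(F)^2 .$$

When $\zeta_i$ is revealed, a component of total degree $q$ and degree $a$ in $\zeta_i$ passes to degree $q-a$. Its weight drops by $2^{-q}(2^a-1)$. The expected decrease of $\Psi$ is thus at least $J_i\ge\theta\Psi$. By (7) and Markov's inequality, the second kind of abort has probability at most $n^{O(1)}(1-\theta)^M\to0$.

After a successful stop, (7) and Lemma 4, with $t_n=1/(cn)$, show that the conditional probability of $|F-w|\le n^{-D-1}$ is uniformly $o(1)$. □

## B. JOINT LIMIT OF THE MATRIX AND ITS TRANSPOSE

Let $\|\mathbf M\|_0$ be the infimum of all $t>0$ such that $\mathbf M$ has at most $tn$ singular values above $t$. We use the following consequences of the Weyl inequalities.

- The quantity $\|\cdot\|_0$ is subadditive, and is bounded both by $\operatorname{rank}(\mathbf M)/n$ and by $(\|\mathbf M\|_F^2/n)^{1/3}$.
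- Its smallness is preserved under multiplication by matrices with tight singular value distributions.
- The Lévy distance between the spectral distributions of Hermitian $\mathbf M,\mathbf M'$ is at most $\|\mathbf M-\mathbf M'\|_0$. Their resolvents at $\mathrm i$ differ by $O(\|\mathbf M-\mathbf M'\|_0^{1/2})$ in the norm $n^{-1/2}\|\cdot\|_F$.

**Lemma 5.** *For every self-adjoint $*$-polynomial $P$, the spectral distribution of $P(\mathbf K,\mathbf K^T)$ converges in probability to that of $P(X,X')$. Moreover, $\mathbf R=(P(\mathbf K,\mathbf K^T)-\mathrm i)^{-1}$ satisfies $n^{-1}\sum_j|R_{jj}-r_P|^2\to0$ in probability, for a constant $r_P$.*

*Proof.* Let $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$, and let $h_{ab,p}$ be the orthonormal disc polynomials for the law of $\sqrt p\,\mathbf u_1^H\mathbf u_2$. Their coefficients converge to those of $h_{ab}$, because the moments of this law converge. The spaces of complex spherical harmonics of different bidegrees $(a,b)$ are orthogonal. They have dimensions $N_{ab}\sim p^{a+b}/(a!b!)$ and reproducing kernels $\sqrt{N_{ab}}\,h_{ab,p}(\sqrt p\,\mathbf u^H\mathbf u')$ [20].

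Put $t_{ab}(\mathbf u,\mathbf u')=n^{-1/2}h_{ab,p}(\sqrt p\,\mathbf u^H\mathbf u')$. Then

$$\begin{gathered}n\,\mathbb E_{\mathbf u'}[t_{ab}(\mathbf u,\mathbf u')t_{a'b'}(\mathbf u',\mathbf u'')]=\delta_{aa'}\delta_{bb'}\sqrt{n/N_{ab}}\;t_{ab}(\mathbf u,\mathbf u''),\\ t_{ab}(\mathbf u,\mathbf u)=\sqrt{N_{ab}/n}.\end{gathered} \tag{8}$$

Let $\mathbf Y_{ab}$ have entries $t_{ab}(\mathbf u_i,\mathbf u_j)\delta_{i\ne j}$. This matrix is Hermitian, and $\mathbf Y_{ab}^T=\mathbf Y_{ba}$.

*Step 1: moments.* We use the cactus expansion familiar from traffic probability [21]. Let $\mathbf W$ be a product of matrices $\mathbf Y_{ab}$ with $a+b\ge\ell$. Group the closed walks in $\mathbb EW_{11}$ by their pattern of coinciding indices. A pattern is a connected loopless directed multigraph with equal in- and out-degrees. If it has $V$ vertices, it contributes $1+o(1)$ times its weight $n^{V-1}\mathbb E\prod_et_e$.

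Using (8), repeatedly integrate out vertices of degree two and delete the loops that arise. This produces bounded factors, since $\sqrt{n/N_{ab}}\to\lambda_{ab}$ and every loop comes from at least two original edges. If $V'\ge2$ vertices remain, all degrees are at least four, so at least $2V'$ edges remain. Each $t_e$ is $O(n^{-1/2})$ in every $L^q$, $q<\infty$. By Hölder's inequality, the weight is then $O(1/n)$.

The procedure ends at a single vertex exactly when the pattern is a cactus, meaning that every edge lies on exactly one cycle. A cycle of length $s$ contributes $\lambda_{ab}^{s-2}+o(1)$ if all its labels equal $(a,b)$, and zero otherwise. Cactus patterns correspond, through their cycles, to the non-crossing partitions of the factors of $\mathbf W$ without singletons. By the moment–cumulant formula, $\mathbb EW_{11}$ converges to the corresponding moment of the $Y_{ab}$.

The same expansion applies to $\mathbb E|W_{11}|^2$, with two closed walks starting at vertex 1. If they share another vertex, the two shared vertices are joined by four edge-disjoint paths, which is impossible in a cactus. The limit therefore factorizes, and $\operatorname{Var}W_{11}\to0$.

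By exchangeability, both assertions follow for polynomials in finitely many $\mathbf Y_{ab}$ with $a+b\ge\ell$. For the resolvent, approximate $(t-\mathrm i)^{-1}$ by polynomials in $L^2$ of the compactly supported limit law.

*Step 2: truncation.* The law of $\mathbf x_1^H\mathbf x_2/\sqrt p$ converges to that of $\zeta$ in total variation, and each of its exponential moments is eventually bounded. This variable also differs from $\sqrt p\,\mathbf u_1^H\mathbf u_2$ by $o(1)$ in every $L^q$, $q<\infty$. Hence

$$n^{-1}\mathbb E\Big\|\mathbf K-\sum_{a+b\le L}c_{ab}\mathbf Y_{ab}\Big\|_F^2\to\sum_{a+b>L}|c_{ab}|^2,$$

and $n^{-1}\mathbb E\|\mathbf K\|_F^2=O(1)$. For $a+b<\ell$, the matrix $\mathbf Y_{ab}$ is a matrix of rank $o(n)$ minus $\sqrt{N_{ab}/n}\,\mathbf I$, so $\|\mathbf Y_{ab}\|_0\to0$. The listed properties of $\|\cdot\|_0$ complete the proof on letting $L\to\infty$. □

## C. SMALL SINGULAR VALUES

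Fix $z\ne0$, and put $\mathbf A=\mathbf K-z\mathbf I$, $\mathbf v_i=\mathbf x_i/\sqrt p$ and $\kappa=\min(1/2,1/(3\ell))$. By Bernstein's inequality,

$$|\mathbf v_i^H\mathbf v_j-\delta_{ij}|\le(\log n)^{2/3}/\sqrt p\quad\text{for all }i,j, \tag{9}$$

except with probability smaller than any power of $1/n$. The bound in (9) is below $n^{-\kappa}$, and (9) implies $\|\mathbf A\|\le n$.

With $\zeta_i=\mathbf v_i^H\mathbf x_n$ for $i<n$, write

$$\mathbf A=\begin{pmatrix}\mathbf B&\mathbf c\\\mathbf r^T&-z\end{pmatrix},\qquad c_i=\frac{k(\zeta_i)}{\sqrt n},\qquad r_i=\frac{k(\zeta_i^*)}{\sqrt n}.$$

Lemmas 5–8 also hold for the first $n-1$ observations, and so for $\mathbf B$, with the same proofs.

**Lemma 6.** *Let $\nu_n$ be the singular value distribution of $\mathbf A$. There are $C,c>0$ such that $\mathbb E\,\nu_n[0,\eta]\le C(\eta+n^{-c})$ for all $\eta>0$.*

*Proof.* Condition on $\mathbf x_1,\dots,\mathbf x_{n-1}$ satisfying (9). Let $\mathbf 0\le\mathbf P\le\mathbf I$ be fixed, with trace $t\ge n^{3/4}$. We first show that

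$$\mathbb P(\mathbf c^H\mathbf P\mathbf c<ct/n)\le Cn^{-c}. \tag{10}$$

Choose a large $Q$ and a polynomial $\psi\perp\mathcal P_Q$ with $\mathbb E[\psi(\zeta)^*k(\zeta)]=1$. Let $\boldsymbol\psi=(\psi(\hat\zeta_i))_i$ and $\mathbf k=\sqrt n\,\mathbf c$. By (a) and (b), the diagonal part of $\boldsymbol\psi^H\mathbf P\mathbf k$ has mean $(1+o(1))t$ and variance $O(t+n^{-\kappa}t^2)$.

The off-diagonal part is $\sum_i\psi_i^*W_i$, where $W_i=\sum_{j\ne i}P_{ij}k_j$ and $\sum|W_i|^2\le\|\mathbf k\|^2$. Expand its second moment over $(i,j,i',j')$.

- The terms with $i=i'$ total at most $\mathbb E[\max_i|\psi_i|^2\|\mathbf k\|^2]\le Cn^{5/4}$.
- The terms with $(i',j')=(j,i)$ total at most $C\|\mathbf P\|_F^2\le Cn$.
- In every other term, $i$ or $i'$ occurs only once. By (b), these terms total $o(1)$.

By Chebyshev's inequality, $|\boldsymbol\psi^H\mathbf P\mathbf k|\ge t/2$ except with probability $Cn^{-c}$. The same computation gives $\boldsymbol\psi^H\mathbf P\boldsymbol\psi\le Ct$, with the same bound on the exceptional probability. The Cauchy–Schwarz inequality yields (10).

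Now let $Z_j=\eta^2[(\mathbf A^H\mathbf A+\eta^2)^{-1}]_{jj}\in[0,1]$ and $Z=\sum_jZ_j$. Take $\mathbf P=\eta^2(\mathbf B\mathbf B^H+\eta^2)^{-1}$. Interlacing gives $Z\le t+1$. If $\mathbf a$ is the last column of $\mathbf A$ and $\mathbf A'$ consists of the others, the Schur complement formula gives

$$Z_n^{-1}=1+\mathbf a^H(\mathbf A'\mathbf A'^H+\eta^2)^{-1}\mathbf a\ge1+\eta^{-2}\mathbf c^H\mathbf P\mathbf c .$$

If $t<n^{3/4}$, then $ZZ_n\le2n^{3/4}$. Otherwise, $ZZ_n\le Cn\eta^2$ outside the event in (10). In all cases $ZZ_n\le n$. By exchangeability,

$$\mathbb EZ^2=n\,\mathbb E[ZZ_n]\le Cn^2(\eta^2+n^{-c}).$$

Finally, $\nu_n[0,\eta]\le2Z/n$. □

The next lemma uses the small-ball method of Koltchinskii and Mendelson [22].

**Lemma 7.** *There is $\varepsilon>0$ such that, with high probability, every unit vector $\mathbf w$ with $\|\mathbf A\mathbf w\|\le n^{-6}$ has at least $\varepsilon n$ coordinates of modulus at least $n^{-7}$. The same holds for $\mathbf A^T$.*

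*Proof.* Transposition replaces $k(z)$ by $k(z^*)$, which also satisfies (As3), so it suffices to treat $\mathbf A^T$. Fix a set $S$ of $\lfloor\varepsilon n\rfloor$ indices and condition on $(\mathbf x_i)_{i\in S}$ satisfying (9). The rows of $\sqrt n(\mathbf A^T)_{S^c,S}$ are independent copies of $\mathbf k=(k(\mathbf v_i^H\mathbf y))_{i\in S}$. We claim that

$$\inf_{\|\mathbf u\|=1}\mathbb P(|\mathbf u^T\mathbf k|\ge n^{-4})\ge c_0, \tag{11}$$

with $c_0>0$ independent of $\varepsilon$.

Let $T=\{i:|u_i|\ge n^{-3}\}$. If $|T|\ge3n^\kappa$, apply Theorem 3 with $\mathbf G=\mathbf u\mathbf u^T$ and $D=6$.

Suppose instead that $|T|<3n^\kappa$. By (9), the covariance matrix of $(\mathbf v_i^H\mathbf y)_{i\in T}$ is within $o(1)$ of the identity in Frobenius norm. These variables are then within $o(1)$ in total variation of independent standard ones. Some $|u_i|$ is at least $n^{-1/2}$, and $k(\zeta)$ is not constant. Hence the sum over $T$ has modulus at least $cn^{-1/2}$ with probability at least $c$. The remaining sum is at most $1/n$ with high probability. This proves (11).

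We now use the $\varepsilon$-net bound [23]. For $N\ge8/c_0$ independent samples, the probability that some set of measure at least $c_0$ in a given class contains no sample is at most $2\Pi(2N)2^{-c_0N/2}$, where $\Pi$ is the growth function of the class. Apply this with $N=n-|S|$ to the sets

$$\{\mathbf k:\max(|\operatorname{Re}\mathbf u^T\mathbf k|,|\operatorname{Im}\mathbf u^T\mathbf k|)\ge n^{-4}/2\}.$$

They are unions of four half-spaces in $\mathbb R^{2|S|}$, so $\Pi(2N)\le e^{C\varepsilon\log(1/\varepsilon)n}$. For small $\varepsilon$, a union bound over $S$ shows that, with high probability, all the matrices $(\mathbf A^T)_{S^c,S}$ have smallest singular value at least $n^{-5}$.

If a unit vector $\mathbf w$ has all its coordinates outside some such $S$ below $n^{-7}$, then $\|\mathbf A^T\mathbf w\|\ge n^{-5}/2-n\cdot n^{-13/2}>n^{-6}$. □

Theorem 3 sees only the symmetric off-diagonal part of $\mathbf G$, so we must check that this part does not degenerate.

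**Lemma 8.** *With high probability, either $\mathbf A$ is singular, or $\mathbf G=\mathbf A^{-1}$ satisfies $|G_{ij}+G_{ji}|\ge n^{-2}$ for at least $\sqrt n$ disjoint pairs.*

*Proof.* Suppose not. By a diagonal argument, there is a deterministic sequence of failing realizations along which the conclusions of Lemma 5 hold for all $P$. (It suffices to require this for a countable dense set of polynomials.)

A maximal family of disjoint pairs covers at most $2\sqrt n$ indices. Outside the corresponding rows and columns, all off-diagonal entries of $\mathbf G+\mathbf G^T$ are below $n^{-2}$. Hence $\|\mathbf G+\mathbf G^T-\boldsymbol\Delta\|_0\to0$ for some diagonal matrices $\boldsymbol\Delta$.

By Lemma 6, the limit of $\nu_n$ has no atom at zero. So $\mathbf G$ and $\boldsymbol\Delta$ have tight singular value distributions. For the same reason, $\mathbf G$ can be approximated arbitrarily well in $\|\cdot\|_0$ by $f(\mathbf A^H\mathbf A)\mathbf A^H$, with $f$ a fixed polynomial.

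It follows that $\operatorname{Re}\boldsymbol\Delta$ and $\operatorname{Im}\boldsymbol\Delta$ can be approximated by self-adjoint $*$-polynomials in $(\mathbf K,\mathbf K^T)$. By Lemma 5, their resolvents have asymptotically constant diagonals. By tightness, along a subsequence $\|\boldsymbol\Delta-\beta\mathbf I\|_0\to0$ for some $\beta\in\mathbb C$.

Since $\mathbf A(\mathbf G+\mathbf G^T)\mathbf A^T=\mathbf A+\mathbf A^T$, Lemma 5 now gives

$$X+X'-2z=\beta(X-z)(X'-z). \tag{12}$$

Infinitely many $c_{ab}$ are non-zero. We can therefore choose distinct generators $Y$ and $\tilde Y$ among the $Y_{ab}$, with non-zero coefficients $c$ in $X$ and $\tilde c$ in $X'$ respectively. Multiply (12) by $\tilde YY$ and take the trace. Freeness gives $0=\beta c\tilde c$, so $\beta=0$. The trace of (12) then gives $z=0$, a contradiction. □

**Proof of Theorem 2.** We reduce to a single row and column, following the averaging idea of Rudelson and Vershynin [24]. Let $\mathcal E_j$ be the event that some unit vector $\mathbf w$ satisfies $\|\mathbf A\mathbf w\|\le n^{-53}$ and $|w_j|\ge n^{-7}$. We show that $\mathbb P(\mathcal E_n)\to0$.

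Condition on $\mathbf x_1,\dots,\mathbf x_{n-1}$. We may assume that they satisfy (9) and that $\mathbf B$ satisfies the conclusions of Lemmas 7 and 8.

*Case 1: $s_{\min}(\mathbf B)\le n^{-16}$.* Choose a unit vector $\mathbf u$ with $\|\mathbf u^T\mathbf B\|\le n^{-16}$. By Lemma 7, Theorem 3 applies to $\mathbf u\mathbf u^T$ with $D=14$. So $|\mathbf u^T\mathbf c|\ge n^{-8}$ with high probability. If $\mathbf w$ is a unit vector with $\|\mathbf A\mathbf w\|\le n^{-53}$, multiplying the first $n-1$ coordinates of $\mathbf A\mathbf w$ by $\mathbf u^T$ gives $|\mathbf u^T\mathbf c||w_n|\le2n^{-16}$. Hence $|w_n|\le2n^{-8}$, and $\mathcal E_n$ fails.

*Case 2: $s_{\min}(\mathbf B)>n^{-16}$.* By Lemma 8, Theorem 3 applies to $\mathbf B^{-1}$ with $D=16$, $\varphi(\zeta)=k(\zeta^*)$ and $\chi=k$. So $|z+\mathbf r^T\mathbf B^{-1}\mathbf c|\ge n^{-18}$ with high probability. Together with $\|\mathbf A\|\le n$, block inversion gives

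$$\|\mathbf A^{-1}\|\le n^{16}+(1+n^{17})^2n^{18}<n^{53},$$

and again $\mathcal E_n$ fails.

By exchangeability, the expected number of events $\mathcal E_j$ that occur is $o(n)$. On the event of Lemma 7, the bound $s_{\min}(\mathbf A)\le n^{-53}$ forces at least $\varepsilon n$ of them to occur. Markov's inequality concludes the proof. □

## D. PROOF OF THEOREM 1

### D.1. Convergence

Girko's Hermitization lemma [7, Lemma 4.3] states the following. Suppose that, for almost every $z$, the singular value distribution of $\mathbf K-z\mathbf I$ converges in probability to a deterministic $\nu_z$, and that $\log$ is uniformly integrable in probability for these distributions. Then $\mu_n$ converges in probability to the measure with logarithmic potential $\int\log s\,d\nu_z(s)$.

By Lemma 5, $\nu_n$ converges to the law of $|X-z|$. Uniform integrability at infinity follows from $n^{-1}\mathbb E\|\mathbf K\|_F^2=O(1)$. For $z\ne0$ and $\eta<1$, on the event of Theorem 2,

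$$\int_0^\eta|\log s|\,d\nu_n\le|\log\eta|\,\nu_n[0,\eta]+\int_{n^{-53}}^\eta\nu_n[0,t]\,\frac{dt}t .$$

By Lemma 6, the right side has expectation at most $C\eta(1+|\log\eta|)+o(1)$. Hence $\mu_n\to\mu$.

### D.2. The variational formula

For $\eta>0$, let

$$\mathbf Z=\begin{pmatrix}\mathrm i\eta&z\\z^*&\mathrm i\eta\end{pmatrix},\qquad\mathbf C_{ab}=\begin{pmatrix}0&c_{ab}\\c_{ab}^*&0\end{pmatrix}.$$

Then

$$\boldsymbol\Gamma=(\mathrm{id}\otimes\operatorname{tr})\Big(\mathbf Z-\sum\mathbf C_{ab}\otimes Y_{ab}\Big)^{-1}=\begin{pmatrix}-\mathrm iv&g^*\\g&-\mathrm iv\end{pmatrix} \tag{13}$$

for some $g\in\mathbb C$, with $v=\eta\operatorname{tr}(|X-z|^2+\eta^2)^{-1}>0$. For large $\eta$, the matrix valued moment–cumulant formula gives

$$\mathbf Z=\boldsymbol\Gamma^{-1}+\mathcal R(\boldsymbol\Gamma),\qquad\mathcal R(\boldsymbol\Gamma)=\sum_{a+b\ge\ell}\mathbf C_{ab}\boldsymbol\Gamma\mathbf C_{ab}(\mathbf I-\lambda_{ab}\boldsymbol\Gamma\mathbf C_{ab})^{-1}. \tag{14}$$

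A non-zero term with $\lambda_{ab}>0$ equals $\lambda_{ab}^{-2}[(\boldsymbol\Lambda^{-1}-\boldsymbol\Gamma)^{-1}-\boldsymbol\Lambda]$, where $\boldsymbol\Lambda=\lambda_{ab}\mathbf C_{ab}$. So $\mathcal R$ is analytic on $\{\operatorname{Im}\boldsymbol\Gamma<0\}$, and $\operatorname{Im}\mathcal R\le0$ there. By analytic continuation, (14) holds for all $\eta>0$.

The solution with $\operatorname{Im}\boldsymbol\Gamma<0$ is unique, by a contraction argument as in [25]. The map $\boldsymbol\Gamma\mapsto(\mathbf Z-\mathcal R(\boldsymbol\Gamma))^{-1}$ is the composition of a holomorphic map into the matrix upper half-plane, the translation by $\mathrm i\eta\mathbf I/2$, and inversion. Holomorphic maps do not increase the Kobayashi distance. The translation strictly decreases it, because the infinitesimal metric at $\mathbf W$ is proportional to $\|(\operatorname{Im}\mathbf W)^{-1/2}d\mathbf W(\operatorname{Im}\mathbf W)^{-1/2}\|$. There is thus at most one fixed point.

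For a matrix of the form (13), put $s=|g|^2+v^2$. Equation (14) becomes

$$\begin{aligned}\eta&=v\Big(\frac1s-\omega-\sum_a\frac{w_a|\alpha_a|^2}{D_a}\Big),\\ z&=\frac{g^*}s+\tau g+\sum_aw_a\Big(\frac{\alpha_a-|\alpha_a|^2g^*}{D_a}-\alpha_a\Big).\end{aligned}$$

These are exactly the critical point equations, in the variables $(g,v)$, of

$$\Phi^\eta=\Phi_z(g,s)+2\eta\sqrt{s-|g|^2}.$$

Hence $\Phi^\eta$ has exactly one critical point with $v>0$, namely the one in (13).

Along this point, the derivative of $\Phi^\eta$ in $\eta$ is $2v$, which is also the derivative of $\operatorname{tr}\log(|X-z|^2+\eta^2)$. As $\eta\to\infty$, we have $\eta v\to1$ and $g=O(\eta^{-2})$, so both quantities equal $2\log\eta+o(1)$. They therefore coincide.

For fixed $s$, the function $\Phi^\eta$ is strongly concave on the disc $|g|^2\le s$, because $|\tau|\le\omega$. The square root forces its maximizer into the interior, where it depends smoothly on $s$. Evaluating at $g=0$ shows that the maximum tends to infinity as $s\to0$ and as $s\to\infty$. The minimum over $s$ is thus attained at a critical point, and

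$$\operatorname{tr}\log(|X-z|^2+\eta^2)=\min_{s>0}\max_{|g|^2\le s}\Phi^\eta .$$

Since $\Phi_z\le\Phi^\eta\le\Phi_z+2\eta\sqrt s$, taking the infimum over $\eta>0$ gives (2).

### D.3. The density bound

Let $|\tau|<\omega$. The quadratic form $q(g)=\omega|g|^2+\operatorname{Re}(\tau g^2)$ is positive definite. Its Legendre transform for the pairing $2\operatorname{Re}(zg)$ is

$$\hat q(z)=\frac{\omega|z|^2-\operatorname{Re}(\tau^*z^2)}{\omega^2-|\tau|^2}.$$

For fixed $s$, the maximum in (2) is the Legendre transform of $q+h_s$, where $h_s$ is convex and includes the constraint. It equals $\inf_w[\hat q(z-w)+\hat h_s(w)]$. So the right side of (2), minus $\hat q(z)$, is an infimum of affine functions and is concave. Taking distributional Laplacians gives

$$4\pi\mu\le\Delta\hat q=\frac{4\omega}{\omega^2-|\tau|^2}.\qquad\square$$
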